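\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{protocol}[theorem]{Protocol}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\swap}{\operatorname{SWAP}}
\newcommand{\Fprod}{F_{\mathrm{prod}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\title{How many copies must a tolerant product state tester\\ measure at once?}
\author{Claude}
\date{Autonomous unpublished manuscript}

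\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether the largest fidelity of an unknown $n$-qudit state with a product state is at least $a$ or at most $b=a-\Delta$. Bao, Helsen and Nguyen solved it with a number of samples independent of the system size, by repeating the $k$-copy product test with $k=\widetilde O(\Delta^{-5})$. We ask how far $k$ can be reduced.

For the product test the answer is exact. A state of product fidelity $F$ passes it with probability at most $\prod_{j\le k}(F+(1-F)/j)$, for any number of parties, and maximally entangled states attain this bound. Over the worst thresholds, repeating the test therefore requires $k=(1+o(1))\Delta^{-1}\log(1/\Delta)$.

We then allow arbitrary adaptive $k$-copy measurements, with classical memory between them. For a constant $c>0$ and every $a\le c/\log(2/\Delta)$, we construct pure qubit states showing that a sample complexity independent of $n$ requires $k=\Omega(\sqrt{a/\Delta}/\log(2/\Delta))$. A new tester achieves $k=\Delta^{-1/2-o(1)}$ whenever $a=\Delta^{o(1)}$, so the optimal exponent is $1/2$ when both conditions on $a$ hold. Finally, under the quantum exponential time hypothesis, neither tolerant testing nor closest product state learning to accuracy $\Delta$ is possible in time $2^{O(\Delta^{-\alpha})}\mathrm{poly}(n)$ for any $\alpha<1/2$.
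\end{abstract}

\section{Introduction}
Product states $\ket{u_1}\otimes\cdots\otimes\ket{u_n}$ are the simplest states of $n$ qudits. How well they describe a state $\rho$ on $(\C^d)^{\otimes n}$ is measured by the \emph{product fidelity}
\[
\Fprod(\rho):=\max_{u=u_1\otimes\cdots\otimes u_n,\ \|u_i\|=1}\bra u\rho\ket u .
\]
Harrow and Montanaro~\cite{HM} showed that $\Fprod=1$ can be distinguished from $\Fprod\le b$ with a number of samples that depends on neither $n$ nor $d$. Their test acts on two copies at a time. With one copy at a time, the sample complexity must grow with the dimension~\cite{BCS,AB}. For non-tolerant testing, the right number of jointly measured copies is thus two.

Bao, Helsen and Nguyen~\cite{BHN} recently extended dimension-free testing to arbitrary thresholds $a>b$. Writing $\Delta=a-b$, their tester repeats the $k$-copy product test with $k=\widetilde O(\Delta^{-5})$ and consumes $2^{\widetilde O(\Delta^{-5})}$ samples. They also learn an $\eps$-optimal product state in time $2^{\widetilde O(\eps^{-8})}\mathrm{poly}(nd)$. The parameter $k$ is the number of copies of the whole system that must be held coherently, and our main goal is to find out how small it can be.

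\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Problem (Tolerant product testing with $k$-copy measurements).}
Fix $1\ge a>b\ge0$ and put $\Delta=a-b$. Decide, with success probability $2/3$, whether $\Fprod(\rho)\ge a$ or $\Fprod(\rho)\le b$.

\smallskip
A \emph{$k$-copy tester} works in rounds. Each round applies an arbitrary finite-outcome measurement, which may depend on earlier outcomes, to $k$ fresh copies of $\rho$. Only classical information passes between rounds. The tester is \emph{dimension-free} if its number of rounds is bounded independently of $n$ and $d$.
\end{minipage}}
\end{center}

\subsection{Results}

\paragraph{The Product Test}
The $k$-copy product test accepts if the $k$ copies of every site lie in their symmetric subspace. Let $Z_k(\rho)$ be its acceptance probability.

\begin{theorem}[Sharp soundness]\label{thm:sharp}
For all $n,d,k$ and every state $\rho$ with $\Fprod(\rho)=F$,
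\[
Z_k(\rho)\le U_k(F):=\prod_{j=1}^k\Bigl(F+\frac{1-F}{j}\Bigr).
\]
Equality holds for every $k$ when $\rho$ is a bipartite maximally entangled state.
\end{theorem}

For $k=2$, Beckey, Jeronimo and Wu~\cite{BJW}, building on~\cite{SW}, found the exact worst case over pure states. It equals $U_2(F)$ when $1/F$ is an integer and is smaller otherwise. For general $k$, She and Yuen~\cite{SY} treated two parties, and Weinbrenner et al.~\cite{WRG} proved $Z_k^{1/k}\to F$ at a rate depending on $n$ and $d$. The dimension-free rate in~\cite{BHN} is $\widetilde O(k^{-1/5})$. Theorem~\ref{thm:sharp} and the AM--GM inequality give $Z_k^{1/k}\le F+(1+\log k)/k$.

This determines the true cost of the tester of~\cite{BHN}. A \emph{repeated product test} chooses $k$ and $T$ from $a$ and $b$, runs the $k$-copy test $T$ times, and applies any decision rule to the $T$ acceptance bits.

\begin{corollary}\label{cor:cost}
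As $\Delta\to0$, in the worst case over thresholds with gap $\Delta$, the least $k$ and the least sample complexity $kT$ of a correct repeated product test are, respectively,
\[
(1+o(1))\,\Delta^{-1}\log(1/\Delta)
\qquad\text{and}\qquad
\exp\bigl((\tfrac14+o(1))\,\Delta^{-1}\log^2(1/\Delta)\bigr).
\]
The first value is already needed at thresholds of order $1/\log(1/\Delta)$.
\end{corollary}

\paragraph{Arbitrary Testers}
Our main lower bound places no restriction on the $k$-copy measurements.

\begin{theorem}[Lower bound for every tester]\label{thm:lower}
There is a constant $c>0$ such that the following holds. If
\[
a\le\frac{c}{\log(2/\Delta)}\qquad\text{and}\qquad k\le\frac{c\sqrt{a/\Delta}}{\log(2/\Delta)},
\]
then every $k$-copy tester for the thresholds $a,b$ needs $\Omega_{a,b}(\sqrt n)$ samples, even on pure states of $n$ qubits.
\end{theorem}

\begin{theorem}[A matching tester]\label{thm:upper}
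For every $\eta>0$ there is $\zeta>0$ such that, for all sufficiently small $\Delta$ and all thresholds with $a\ge\Delta^{\zeta}$, there is a dimension-free $k$-copy tester for mixed states with $k\le\Delta^{-1/2-\eta}$.
\end{theorem}

For all thresholds with $\Delta^{o(1)}\le a\le c/\log(2/\Delta)$, the least $k$ that permits dimension-free testing is therefore $\Delta^{-1/2+o(1)}$. We do not determine it for constant or polynomially small $a$. We also make no attempt to optimize the number of rounds or gates in Theorem~\ref{thm:upper}.

The closest earlier lower bounds are those of Ye, Liu and Deng~\cite{YLD} and Zeng~\cite{Zeng}. They show that $k$-copy measurements cannot distinguish two spectra with the same first $k$ moments using a dimension-free number of samples. For $n=1$ the product fidelity is the top eigenvalue. Applying their results to the spectra $\{(1+\cos\frac{2\pi j+\varphi}{m})/m\}_{j=1}^m$ with $\varphi\in\{0,\pi\}$ gives $k=\Omega(\Delta^{-1/3})$ at particular thresholds, with growing local dimension.

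\paragraph{Running Time}
Our construction also limits how far the exponents $5$ and $8$ in the running times of~\cite{BHN} can fall. The quantum exponential time hypothesis states that no bounded-error quantum algorithm solves 3SAT with $s$ clauses in time $2^{o(s)}$.

\begin{theorem}\label{thm:eth}
Assume the quantum exponential time hypothesis and let $\alpha<1/2$. No algorithm with running time $2^{O(\Delta^{-\alpha})}\mathrm{poly}(n)$ solves tolerant product testing for all thresholds with gap $\Delta$, or learns a product state of fidelity at least $\Fprod-\Delta$. This holds for pure qubit inputs and unrestricted joint measurements.
\end{theorem}

This is a quantitative form of the $\mathsf{NP}$-hardness theorem of Bakshi et al.~\cite{BBK}.

\subsection{Technical Overview}

\paragraph{Adding One Copy.}
Take a $k$-copy state that passes the product test, append a pure state $\psi$, and run the $(k+1)$-copy test. If $W$ sites reject, then $\E(-1/k)^W$ is exactly the fidelity of $\psi$ with one of the original copies. The term $W=1$ is negative, so the test accepts with probability at least this fidelity minus $1/k^2$. Summing the losses from $k$ to infinity proves Theorem~\ref{thm:sharp}.

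\paragraph{Repeated Squaring.}
For the lower bound we encode the equations $w_0=1$, $w_{j+1}=w_j^2$ and $w_L=\pm1$ in two states. With the minus sign the equations are inconsistent by about $2^{-L}$, which lowers the product fidelity by about $4^{-L}$. The rotation $w_j\mapsto e^{i2^j\varphi}w_j$ hides the sign from all measurements on $2^{L-1}$ copies. Derksen and Makam~\cite{DM} used torus actions with exponentially growing relations to obtain degree lower bounds for tensor invariants. Here we also need a large gap in fidelity.

\paragraph{A Low-Degree Search for the Optimum.}
For the matching tester we build a random variable $X$ that is a low-degree polynomial in the input. It never exceeds $\Fprod$ by much, and it has a small but controlled chance of being close to $\Fprod$. We use the random coloring and spectral truncation of~\cite{BHN} at coarse precision and remove their errors by iteration. A Chebyshev polynomial of degree about $\Delta^{-1/2}$ then locates the top of the range of $X$, as in the analysis of Lasserre's measure-based bounds~\cite{LS}.

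\section{Preliminaries}

\subsection{Basic Notation}
Logarithms are natural. Norms are Euclidean for vectors and tensors, and operator norms for matrices. Sites may have different finite dimensions. For a symmetric $4$-tensor we put $\spn\Gamma:=\max_{\|z\|=1}|\ip{z^{\otimes4}}\Gamma|$.

Fix a unit product vector $u$. Every vector has an orthogonal decomposition $x=\sum_Sx_S$, where $x_S$ is orthogonal to $u_i$ at the sites $i\in S$ and parallel to $u_i$ at the others. Let $\mathcal N_u$ be the span of the components with $|S|\ge2$. Optimizing one site at a time gives the following.

\begin{fact}\label{fact:opt}
If $u$ maximizes $|\ip ux|$ over unit product vectors, then $x-\ip ux u\in\mathcal N_u$.
\end{fact}

\subsection{The $k$-copy Product Test}
Let $Q_{k,i}$ project the $k$ copies of site $i$ onto $\Sym^k(\mathcal H_i)$. Put $Q_k=\prod_iQ_{k,i}$ and let $\mathcal S_k$ be its range. Then $Z_k(\rho)=\Tr(Q_k\rho^{\otimes k})\ge\Fprod(\rho)^k$, since $u^{\otimes k}\in\mathcal S_k$ for every product vector $u$.

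\begin{fact}\label{fact:purify}
Let $\psi$ purify $\rho$, with the purifying register as an extra site. Then $\Fprod(\psi)=\Fprod(\rho)$ and $Z_k(\psi)=Z_k(\rho)$.
\end{fact}
\begin{proof}
For the first equality, optimize the extra site. For the second, permuting the extra registers of $\psi^{\otimes k}$ has the same effect as the inverse permutation on all original sites. Once the original sites have passed the test, the extra site therefore passes as well.
\end{proof}

\section{The Exact Cost of the Product Test}

\subsection{Adding One Copy}
Fix a unit vector $\psi$ with $\Fprod(\psi)=F$. Write $\bra\psi_k$ for contraction of the $k$th copy with $\psi$, and define
\[
\lambda_k:=\max_{\Phi\in\mathcal S_k,\ \|\Phi\|=1}\|\bra\psi_k\Phi\|^2 .
\]
This is the third hierarchy of~\cite{WRG}. The contraction maps $\mathcal S_{k+1}$ to $\mathcal S_k$, and its adjoint is $\Phi\mapsto Q_{k+1}(\Phi\otimes\psi)$. Hence
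\begin{equation}\label{eq:adjoint}
\lambda_{k+1}=\max_{\Phi\in\mathcal S_k,\ \|\Phi\|=1}\|Q_{k+1}(\Phi\otimes\psi)\|^2 .
\end{equation}

\begin{lemma}\label{lem:identity}
Let $\Phi\in\mathcal S_k$ be a unit vector. Measure all the projectors $Q_{k+1,i}$ on $\Phi\otimes\psi$, and let $W$ be the number that reject. Then $\|\bra\psi_k\Phi\|^2=\E(-1/k)^W$.
\end{lemma}
\begin{proof}
Let $S_{i,j}$ exchange copies $j$ and $k+1$ of site $i$. The projector $Q_{k+1,i}$ preserves $\Sym^k(\mathcal H_i)\otimes\mathcal H_i$ and equals $(I+\sum_{j\le k}S_{i,j})/(k+1)$ there. On this subspace,
\[
\frac1k\sum_{j\le k}S_{i,j}=Q_{k+1,i}-\frac1k(I-Q_{k+1,i}).
\]
Multiply over all sites and take the expectation in $\Phi\otimes\psi$. The right side gives $\E(-1/k)^W$. The left side gives an average of expectations of operators $\prod_iS_{i,j_i}$. Since $\Phi$ is invariant under a separate permutation at each site, we may replace every $j_i$ by $k$. The operator is then the swap of the entire copies $k$ and $k+1$, whose expectation is $\|\bra\psi_k\Phi\|^2$.
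\end{proof}

The next lemma is a de Finetti bound for rank-one tests and any number of parties. For two parties and tests of bounded Hilbert--Schmidt norm, the rate is $\Theta(k^{-1/2})$~\cite{JWX}.

\begin{lemma}\label{lem:definetti}
For every $k\ge1$, $\lambda_k\le F+(1-F)/k$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:identity} to a maximizer for $\lambda_k$. With $p=\Pr[W=0]$ it gives $\lambda_k\le p+(1-p)/k^2$, and $p\le\lambda_{k+1}$ by~\eqref{eq:adjoint}. Thus
\begin{equation}\label{eq:step}
1-\lambda_k\ge(1-k^{-2})(1-\lambda_{k+1}).
\end{equation}
We have $Q_j=\dim\mathcal S_j\int(\ket u\bra u)^{\otimes j}du$, where $u$ is a product of independent Haar vectors. Inserting this in~\eqref{eq:adjoint} and using $|\ip u\psi|^2\le F$ gives $\lambda_{j+1}\le F\dim\mathcal S_{j+1}/\dim\mathcal S_j$. The dimension is a polynomial in $j$, so $\limsup_j\lambda_j\le F$. Iterating~\eqref{eq:step} now yields
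\[
1-\lambda_k\ge(1-F)\prod_{j\ge k}(1-j^{-2})=(1-F)(1-1/k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Fact~\ref{fact:purify} we may assume that the state is pure. Equation~\eqref{eq:adjoint} gives
\[
Z_{j+1}(\psi)=\|Q_{j+1}((Q_j\psi^{\otimes j})\otimes\psi)\|^2\le\lambda_{j+1}Z_j(\psi),
\]
and Lemma~\ref{lem:definetti} proves the bound. A maximally entangled state of rank $R$ purifies $I/R$. It has $F=1/R$ and $Z_k=R^{-k}\binom{k+R-1}{k}=U_k(1/R)$.
\end{proof}

\subsection{The Product Test as a Tolerant Tester}
\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Put $L=\log(1/\Delta)$.

\emph{Upper bounds.} Take $k=\lceil(\log(a/\Delta)+2\log L)/\Delta\rceil$, so that $1/a\le k\le(1+o(1))L/\Delta$. We bound $\log((b+1/j)/a)$ by $\log(2/(ja))$ for $j\le1/a$, and by $(1/j-\Delta)/a$ for larger $j$. The first group sums to at most $2/a$, and the second to at most $(2+\log(ka)-k\Delta)/a$. For small $\Delta$ this gives
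\[
\log\frac{U_k(b)}{a^k}\le\frac{4+\log(2L)-2\log L}{a}\le-1 .
\]
As $U_k$ is nondecreasing, YES inputs pass with probability at least $a^k$ and NO inputs with probability at most $a^k/e$. So $T=O(a^{-k})$ suffices. Since $\log(a/\Delta)+\log(1/a)=L$, we have $k\log(1/a)\le(\frac14+o(1))L^2/\Delta$.

\emph{Lower bounds.} Let $d=R\ge2$ and $b=1/R$. A correct test has $k\ge2$. As $n\to\infty$, the YES states $a\ket{0^n}\bra{0^n}+(1-a)(I/R)^{\otimes n}$ have $Z_k\to a^k$. Indeed, any term of the $k$th tensor power with a maximally mixed factor passes each site independently with probability less than one. The NO states $(I/R)\otimes\tau^{\otimes(n-1)}$ realize every value of $Z_k$ from $U_k(b)$ down to $o(1)$, as $\tau$ moves from a pure state to $I/R$.

A correct test must therefore have $U_k(b)\le a^k$, since otherwise some YES state and some NO state pass with equal probability. It must also have $T=\Omega(a^{-k})$, since otherwise it is likely to see only rejections on both a YES state and a NO state. The first condition gives
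\[
(1+k/R)^{R-1}\le\binom{k+R-1}{R-1}\le(1+R\Delta)^k\le e^{kR\Delta}.
\]
With $x=k/R$ this implies $\log(1+x)/x\le R\Delta/(1-1/R)$, whose left side decreases in $x$. If $R\to\infty$ and $R\Delta\to0$, it follows that $k\ge(1-o(1))\Delta^{-1}\log(1/(R\Delta))$. Taking $R=\lceil L\rceil$ gives the bound on $k$. Taking $R=\lceil\Delta^{-1/2}\rceil$ gives $\log T\ge(\frac14-o(1))L^2/\Delta$.
\end{proof}

\section{A Lower Bound for Every Tester}

\subsection{From Quadratic Equations to Tensors}
Let $\phi=(\phi_1,\ldots,\phi_m)$ be real symmetric bilinear forms on $\R^N$, extended bilinearly to $\C^N$. Define
\[
P(z):=\sum_j\phi_j(z,z)^2,\qquad \mu:=\min_{x\in\R^N,\ \|x\|=1}P(x),\qquad
f(t,z):=t^4+3t^2z^{\mathsf T}z-P(z).
\]
Let $\Gamma$ be the symmetric $4$-tensor on $\C^{N+1}$ with form $f$. Then $\spn\Gamma$ is the maximum of $|f|$ on the complex unit sphere, and $\|\Gamma\|^2$ is within a factor $24$ of the sum of the squared coefficients of $f$. The first two terms of $f$ force the maximizer to be almost real, where $P$ acts as a penalty.

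\begin{lemma}\label{lem:gadget}
There is a constant $\delta>0$ with the following property. If $\|\phi(x,y)\|\le\delta\|x\|\|y\|$ for all real $x,y$, then $\spn\Gamma\le\frac98-\frac\mu{256}$, with equality when $\mu=0$.
\end{lemma}
\begin{proof}
Let $(t,z)$ be a unit vector. After a change of phase, $t\ge0$. Put $s=t^2$, $z=x+iy$, $f_0=s(s+3z^{\mathsf T}z)$ and $\kappa^2=(s-\frac34)^2+\|y\|^2$. From $|z^{\mathsf T}z|\le1-s$ and $\operatorname{Re}z^{\mathsf T}z=1-s-2\|y\|^2$ we get
\[
|f_0|^2\le\bigl(\tfrac98-2(s-\tfrac34)^2\bigr)^2-12s^3\|y\|^2 .
\]
Treating $s\le\frac12$ and $s\ge\frac12$ separately gives $|f_0|\le\frac98-c_0\kappa^2$ for an absolute $c_0>0$. Next, $\phi(z,z)=\phi(x,x)+e$ with $\|e\|\le3\delta\|y\|$, so
\[
|P(z)-P(x)|\le2\sqrt{P(x)}\,\|e\|+\|e\|^2\le\tfrac14P(x)+45\delta^2\kappa^2 .
\]
Also $P(x)\le\delta^2$ and $\mu\le\delta^2$. Choose an absolute $\kappa_0>0$ such that $\kappa\le\kappa_0$ implies $\|x\|^2\ge\frac18$ and $\operatorname{Re}f_0\ge1$. Then choose $\delta$ small in terms of $c_0$ and $\kappa_0$.

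If $\kappa>\kappa_0$, then $|f|\le\frac98-c_0\kappa_0^2+O(\delta^2)\le\frac98-\mu$. If $\kappa\le\kappa_0$, then $|f_0-P(x)|\le|f_0|-\frac12P(x)$, and so
\[
|f|\le\tfrac98-(c_0-45\delta^2)\kappa^2-\tfrac14P(x)\le\tfrac98-\tfrac14\mu\|x\|^4\le\tfrac98-\tfrac\mu{256}.
\]
When $\mu=0$, take $t^2=\frac34$ and let $z$ be a real zero of $P$ of norm $\frac12$.
\end{proof}

\subsection{Repeated Squaring}
\begin{lemma}\label{lem:pair}
For every $L\ge1$ there are unit vectors $\psi_\pm\in\Sym^4(\C^{2L+4})$ and unitaries $V_\varphi$ on $\C^{2L+4}$ such that:
\begin{enumerate}
\item[(i)] $\spn{\psi_+}^2=\Theta(1/L)$ and $\spn{\psi_-}^2\le(1-\Omega(4^{-L}L^{-2}))\spn{\psi_+}^2$.
\item[(ii)] For $k\le2^{L-1}$ and uniform $\varphi\in[0,2\pi]$, the average of $(V_\varphi^{\otimes4}\ket{\psi_\pm}\bra{\psi_\pm}V_\varphi^{\dagger\otimes4})^{\otimes k}$ does not depend on the sign.
\end{enumerate}
\end{lemma}
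\begin{proof}
Write a point of $\R^{2L+3}$ as $(r,w_0,\ldots,w_L)\in\R\times\C^{L+1}$. Consider the quadratic expressions
\[
r^2-|w_0|^2,\qquad |w_j|^2-|w_{j+1}|^2,\qquad r(w_0-r),\qquad rw_{j+1}-w_j^2,\qquad r(w_L\mp r),
\]
for $0\le j<L$. Their real and imaginary parts are real quadratic forms. Each has $O(1)$ monomials, and each monomial occurs in $O(1)$ forms. After scaling by an absolute constant, they satisfy the hypothesis of Lemma~\ref{lem:gadget}. Let $f_\pm,\Gamma_\pm,\mu_\pm$ be the resulting objects, and put $\psi_\pm=\Gamma_\pm/\|\Gamma_\pm\|$. The polynomial $f_\pm$ has $O(L)$ bounded coefficients and contains every $3t^2z_i^2$, so $\|\Gamma_\pm\|^2=\Theta(L)$.

\emph{Part (ii).} Let $V_\varphi$ be the real rotation $w_j\mapsto e^{i2^j\varphi}w_j$, fixing $r$ and $t$, extended linearly to $\C^{2L+4}$. We have
\[
f_\pm=g+c_1r^3\operatorname{Re}w_0\pm c_1r^3\operatorname{Re}w_L ,
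\]
where $c_1$ is a constant and $g$ is invariant and independent of the sign. With $M=2^L$, this gives
\[
\Gamma_\pm=A_0+A_1+A_{-1}\pm(A_M+A_{-M}),\qquad V_\varphi^{\otimes4}A_j=e^{ij\varphi}A_j .
\]
The $A_j$ are orthogonal, so $\|\Gamma_+\|=\|\Gamma_-\|$. Expand the operator in (ii) into terms with $2k$ factors. A term depends on the sign only if an odd number of its factors have frequency $\pm M$. Those frequencies sum to an odd multiple of $M$. The other factors contribute at most $2k-1<M$ in absolute value, so the term averages to zero.

\emph{Part (i).} The point $r=w_0=\cdots=w_L$ shows that $\mu_+=0$. For the other sign, take a unit point and let $\eps$ be the largest modulus of the displayed expressions there. We claim that $\eps=\Omega(2^{-L}/L)$.

The first two families give $1\le(L+2)r^2+(L+1)^2\eps$, so we may assume $r^2\ge1/(2L+4)$. Put $\eps'=\eps/r^2$ and $e_j=|w_j/r-1|$. The remaining expressions give
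\[
e_0\le\eps',\qquad 1+e_{j+1}\le(1+e_j)^2(1+\eps'),\qquad e_L+\eps'\ge2 .
\]
Hence $3\le(1+e_L)(1+\eps')\le(1+\eps')^{2^{L+1}}$, and $\eps'\ge2^{-L-1}$. This proves the claim. Thus $\mu_-=\Omega(4^{-L}L^{-2})$, and Lemma~\ref{lem:gadget} gives (i).
\end{proof}

\subsection{From Tensors to Qubits}
We place the tensor in the Hamming weight four subspace, an idea from the hardness proof of~\cite{BBK}. Let $\psi$ be a unit symmetric $4$-tensor and $G$ a matrix with $n$ rows. Define
\[
\Psi_G:=\sqrt{24}\sum_{p_1<p_2<p_3<p_4}(G^{\otimes4}\psi)_{p_1p_2p_3p_4}\ket{\mathbf 1_{\{p_1,p_2,p_3,p_4\}}}\in(\C^2)^{\otimes n},
\qquad \gamma:=\frac{4^4e^{-4}}{24}.
\]

\begin{lemma}\label{lem:embed}
Suppose that $\|G^\dagger G-I\|\le\tau$ and that every row of $G$ has squared norm at most $\tau$, where $\tau$ is small. Then $\|\Psi_G\|^2=1\pm O(\tau)$ and $\Fprod(\Psi_G/\|\Psi_G\|)=\gamma\spn\psi^2\pm O(\tau^{1/4})$, with absolute constants.
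\end{lemma}
\begin{proof}
Put $\Xi=G^{\otimes4}\psi$. Since $G$ is $\tau$-close to an isometry, $\|\Xi\|=1\pm O(\tau)$ and $\spn\Xi=\spn\psi\pm O(\tau)$. Let $\psi_p$ be the contraction of one index of $\psi$ with row $p$ of $G$. Then $\|\psi_p\|^2\le\tau$ and $\sum_p\|\psi_p\|^2\le1+\tau$. The slices of $\Xi$ therefore satisfy $\|\Xi_{p\cdot\cdot\cdot}\|^2=O(\tau)$ and $\sum_p\|\Xi_{pp\cdot\cdot}\|^2=O(\tau)$.

Let $\Xi^\circ$ be $\Xi$ with all entries having a repeated index set to zero. Then $\|\Psi_G\|^2=\|\Xi^\circ\|^2=1\pm O(\tau)$ and $\spn{\Xi^\circ}=\spn\psi\pm O(\sqrt\tau)$. For a product state $u=\bigotimes_p(\alpha_p\ket0+\beta_p\ket1)$ with $z_p=\beta_p/\alpha_p$,
\[
|\ip u{\Psi_G}|^2=\frac{|\ip{z^{\otimes4}}{\Xi^\circ}|^2}{24\prod_p(1+|z_p|^2)} .
\]
Choosing $z$ as twice a unit maximizer for $\Xi^\circ$ makes this at least $\gamma\spn{\Xi^\circ}^2$.

For the upper bound put $\sigma=\tau^{1/4}$. If all $|\beta_p|^2\le\sigma$, the product in the denominator is at least $e^{(1-\sigma)\|z\|^2}$. Maximizing over $\|z\|$ bounds the fidelity by $\gamma(1-\sigma)^{-4}\spn{\Xi^\circ}^2$. If $\sum_p|\beta_p|^2>1/\sigma$, Chebyshev's inequality shows that $u$ has Hamming weight four with probability $O(\sigma)$. In the remaining case at most $\sigma^{-2}$ sites have $|\beta_p|^2>\sigma$. The part of $\Psi_G$ with a one at any of these sites has norm $O(\sqrt\tau/\sigma)=O(\sigma)$. Resetting these sites of $u$ to $\ket0$ thus lowers $|\ip u{\Psi_G}|$ by at most $O(\sigma)$ and returns us to the first case.
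\end{proof}

\subsection{Adaptive Measurements}
We use a one-sided comparison of transcript probabilities, as in~\cite{CCHL}. It comes from Bombieri's inequality, written here in Gaussian form.

\begin{fact}[\cite{BBEM}]\label{fact:bombieri}
If $p_1,p_2$ are homogeneous holomorphic polynomials in i.i.d.\ circular complex Gaussian variables, then $\E|p_1p_2|^2\ge\E|p_1|^2\,\E|p_2|^2$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $L$ with $2k\le2^L<4k$, so that $L=O(\log(2/\Delta))$. Take $\psi_\pm$ from Lemma~\ref{lem:pair} and put $F_\pm=\gamma\spn{\psi_\pm}^2$. If $c$ is small, the hypotheses give $F_+>a$ and $F_-/F_+<1-\Delta/a=b/a$. Some $\theta\in(0,1)$ then satisfies $\theta F_+>a$ and $\theta F_-<b$. Fix a pure qubit state $\chi$ with $\Fprod(\chi)=\theta$, such as a product of partially entangled pairs.

Let $G$ be an $n\times(2L+4)$ matrix of independent complex Gaussians of variance $1/n$, and let $\Psi_\pm$ be the corresponding embeddings of $\psi_\pm$. We keep $L$ fixed and let $n\to\infty$. Each entry of $G^\dagger G-I$ is an average of $n$ independent centered subexponential variables, so
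\begin{equation}\label{eq:mgf}
\E\exp\bigl(8\sqrt n\,\|G^\dagger G-I\|\bigr)=O(1).
\end{equation}
With high probability all rows have squared norm $O(\log n/n)$. Lemma~\ref{lem:embed} thus applies with $\tau=O(n^{-1/2})$ in probability. Product fidelity is multiplicative over disjoint sets of sites. With probability $1-o(1)$, the normalized states $\Psi_+\otimes\chi$ and $\Psi_-\otimes\chi$ are therefore a YES and a NO instance, respectively. As $\chi$ is known, it suffices to show that $T$ rounds cannot distinguish $\Psi_+$ from $\Psi_-$ along any sequence of $n$ with $kT=o(\sqrt n)$.

Along such a sequence, $\|\Psi_\pm\|^{2kT}\to1$ in probability. Its second moment is bounded, by~\eqref{eq:mgf} and $\|\Psi_\pm\|\le\|G\|^4$. Hence
\begin{equation}\label{eq:norm}
\E\bigl|\|\Psi_\pm\|^{2kT}-1\bigr|\to0 .
\end{equation}
Refine every measurement to have rank-one effects. A transcript $y$ then specifies vectors $m_{y,1},\ldots,m_{y,T}$. Put
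\[
p_\pm(y):=\E_G\prod_{j=1}^T|\ip{m_{y,j}}{\Psi_\pm^{\otimes k}}|^2 .
\]
By~\eqref{eq:norm}, $p_\pm$ is within $o(1)$ in $\ell_1$ of the transcript law on the normalized input.

The matrices $G$ and $GV_\varphi$ have the same law. By Lemma~\ref{lem:pair}(ii), $\Sigma:=\E_G(\ket{\Psi_\pm}\bra{\Psi_\pm})^{\otimes k}$ does not depend on the sign. Each $\ip{m_{y,j}}{\Psi_\pm^{\otimes k}}$ is a homogeneous holomorphic polynomial in $G$, so Fact~\ref{fact:bombieri} gives
\[
p_\pm(y)\ge p_0(y):=\prod_{j=1}^T\bra{m_{y,j}}\Sigma\ket{m_{y,j}} .
\]
Independence of the rows gives $\E\|\Psi_\pm\|^2=n(n-1)(n-2)(n-3)/n^4\ge1-6/n$. Summing over outcomes from the last round backwards and applying Jensen's inequality,
\[
\sum_yp_0(y)=(\Tr\Sigma)^T\ge(1-6/n)^{kT}=1-o(1).
\]
Both $p_+$ and $p_-$ dominate $p_0$ and have mass $1+o(1)$. So $\|p_+-p_-\|_1=o(1)$, and the tester fails.
\end{proof}

\section{A Matching Tester}
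Throughout this section $\psi$ purifies $\rho$, with $n+1$ sites, and $F=\Fprod(\psi)=\Fprod(\rho)$. The purification is used only in the analysis.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Choice of parameters.} Fix a large integer $t$, and let $\Delta$ be sufficiently small in terms of $t$. Set
\begin{gather*}
\eps=\Delta^2,\qquad \ell=\lceil100\log(1/\Delta)\rceil,\qquad \beta=\Delta^{1/t^2},\\
q=\lceil10\beta^{-3}\rceil,\qquad J=\lceil\Delta^{-1/t}\rceil,\qquad R=1+4qJ\ell .
\end{gather*}
We assume $a\ge\beta$. Constants in $O(\cdot)$ are absolute.
\end{minipage}}
\end{center}

Give each site an independent uniform color in $[q]$. Let $\mathcal H_c$ be the space of the sites of color $c$, with $\mathcal H_c=\C$ if there are none. Let $\rho_c$ be the marginal of $\psi$ on $\mathcal H_c$.

\subsection{Measurable Expressions}
A \emph{diagram} is a tensor network whose nodes are copies of $\psi$, of vector variables in the spaces $\mathcal H_c$, and of their conjugates. Each wire joins a ket index of a node to a bra index of a node at the same site. A diagram is either closed or has one open ket index for each site of a block.

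An \emph{expression of degree $M$} is a linear combination of diagrams with at most $M$ nodes. We require that its coefficients do not depend on $\psi$ and that their absolute sum is bounded in terms of $\Delta$ and $t$ alone. Expressions are closed under sums, products, contractions and substitution. Degrees add under products and multiply under substitution. We may also apply the projector $Q_2$ within a block, because it is the \emph{average} of the swaps of all subsets of that block.

\begin{lemma}\label{lem:measure}
A real scalar expression in $\psi$ alone, of degree at most $2k$, is the expectation in $\rho^{\otimes k}$ of a known observable whose norm is bounded independently of $n$ and $d$.
\end{lemma}
\begin{proof}
A closed diagram equals $\bra{\psi^{\otimes j}}\pi_1\otimes\cdots\otimes\pi_{n+1}\ket{\psi^{\otimes j}}$, where $j\le k$ and $\pi_i$ permutes the copies of site $i$. Relabeling the kets makes $\pi_{n+1}$ the identity. The diagram is then the expectation of a unitary in $\rho^{\otimes j}$. Sum these unitaries with their coefficients and take the Hermitian part.
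\end{proof}

\subsection{Rounding to a Product Vector}
We first approximate the map to the nearest product vector by an expression of low degree. The construction is a polynomial version of Newton's method.

\begin{lemma}\label{lem:round}
On each block there is an expression $\mathcal R$ of degree $q\ell^{O(t^2)}$ such that, for $\|y\|\le3\sqrt q$:
\begin{enumerate}
\item[(i)] $\|\mathcal R(y)\|\le1$.
\item[(ii)] If $y=s(u+w+e)$, where $s\ge\frac12$, $u$ is a unit product vector, $w\in\mathcal N_u$ and $\|w\|,\|e\|\le\beta$, then $\|\mathcal R(y)-u\|=O(\|e\|+\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\|y\|\le\Lambda$, define
\[
\mathsf N_\Lambda(y):=\frac y\Lambda\sum_{0\le j<\Lambda^2\ell}\binom{2j}j4^{-j}\Bigl(1-\frac{\|y\|^2}{\Lambda^2}\Bigr)^j .
\]
This truncates the series for $(1-x)^{-1/2}$, whose coefficients are positive and decreasing. For $y\ne0$ it equals $(1-\tau)y/\|y\|$ with $0\le\tau\le e^{-\ell\|y\|^2}$. First replace $y$ by $\mathsf N_{3\sqrt q}(y)$. Then $\|y\|\le1$, and in case (ii) the new scalar $s$ lies in $[0.9,1.1]$.

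Consider the symmetric bilinear map and positive operator
\[
D(x,v):=\Bigl(\frac{I+\swap}2-Q_2\Bigr)(x\otimes v),\qquad \bra xA(v)\ket x:=\|D(x,v)\|^2 .
\]
The operator in parentheses is a projector, so $\|A(v)\|\le\|v\|^2$. For a unit product vector $u$ we have $D(u,u)=0$ and
\[
A(u)=\frac{I+\ket u\bra u}2-\bigotimes_i\frac{I+\ket{u_i}\bra{u_i}}2 .
\]
This operator preserves $\mathcal N_u$ and is at least $\frac14$ on it. Put $K(v)=(I-A(v)/4)^\ell$. For $\|v\|\le2$ we have $0\le K\le I$ and $(I-K)^2\le\ell A/4$. Define
\[
v_0=y,\qquad v_{j+1}=K(v_j)y+\tfrac12(I-K(v_j))v_j,\qquad \mathcal R=\mathsf N_2(v_{4t^2}).
\]
By induction $\|v_j\|\le2$, which proves (i). Each step multiplies the degree by at most $2\ell+1$, which gives the degree bound.

For (ii), put $\delta_j=v_j-su$. Then
\[
\delta_{j+1}=sK(v_j)(w+e)-\tfrac12(I-K(v_j))(su-\delta_j).
\]
Since $D(su-\delta_j,v_j)=-D(\delta_j,\delta_j)$, the last term has norm at most $\sqrt\ell\,\|\delta_j\|^2$. Moreover $\|K(v_j)-K(su)\|\le\ell\|\delta_j\|$ and $s\|K(su)w\|\le(1-s^2/16)^\ell\le\eps$. Therefore
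\[
\|\delta_{j+1}\|\le1.1\|e\|+\eps+\ell(1.1\beta+\|\delta_j\|)\|\delta_j\| .
\]
By induction $\|\delta_j\|\le3\beta$, so the last term is at most $\sqrt\beta\,\|\delta_j\|$. After $4t^2$ steps the error is $O(\|e\|+\eps)$, because $\beta^{2t^2}=\eps$. Normalizing proves (ii).
\end{proof}

\subsection{Random Coloring and Spectral Filtering}
Let $\Theta_J(x):=(1-(1-x)^J)^\ell$. On $[0,1]$ this polynomial satisfies
\begin{equation}\label{eq:filter}
0\le\Theta_J(x)\le\min\{1,(Jx)^\ell\},\qquad 1-\Theta_J(x)\le\ell e^{-Jx},\qquad x(1-\Theta_J(x))^2\le\ell/J .
\end{equation}
Let $E_c$ be spanned by the eigenvectors of $\rho_c$ with eigenvalue at least $1/(2J)$. We will guess the part of the optimum in these spaces and compute the rest.

Given $h=(h_c)\in\bigoplus_c\mathcal H_c$ with $\|h\|\le2\sqrt q$, and $\lambda\in[0,\sqrt q]$, start from $v_c=0$. Perform $8t$ rounds of the simultaneous update
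\begin{equation}\label{eq:update}
v_c\leftarrow\mathcal R\bigl(h_c+\lambda(I-\Theta_J(\rho_c))\ip{v_{-c}}\psi\bigr),\qquad v_{-c}:=\bigotimes_{c'\ne c}v_{c'} .
\end{equation}
By Lemma~\ref{lem:round}(i), we always have $\|v_c\|\le1$, and each argument of $\mathcal R$ has norm at most $3\sqrt q$. Using the final vectors, define
\[
X(h,\lambda):=\Bigl|\Bigl\langle\bigotimes_c\mathcal R(v_c)\Big|\psi\Bigr\rangle\Bigr|^2\prod_c\|Q_2v_c^{\otimes2}\|^{2\lceil\ell/\beta^2\rceil}.
\]
A round takes degree $d_0$ to at most $(qd_0+2J\ell+1)\deg\mathcal R$, and $q\deg\mathcal R\le\beta^{-7}$. So $X$ is an expression in $\psi$ and $h$ of degree at most $J\beta^{-O(t)}=\Delta^{-O(1/t)}$.

\begin{lemma}\label{lem:X}
\begin{enumerate}
\item[(i)] For every coloring and all $h,\lambda$ as above, $0\le X\le F+\Delta/4$.
\item[(ii)] Suppose $F\ge a$. With probability at least $9/10$ over the coloring, there is $h^*\in\bigoplus_cE_c$ with $\|h^*\|\le2\sqrt q$ such that $X\ge F-\Delta/4$ whenever $\|h-h^*\|=O(\eps)$ and $|\lambda-F^{-1/2}|\le\eps$.
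\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part (i).} Let $s_c$ be the largest value of $|\ip u{v_c}|$ over unit product vectors $u$. Theorem~\ref{thm:sharp} with $k=2$ gives $\|Q_2v_c^{\otimes2}\|^2\le(1+s_c^2)/2$. If some $s_c^2\le1-\beta^2/2$, then $X\le e^{-\ell/4}\le\eps$. Otherwise Fact~\ref{fact:opt} and Lemma~\ref{lem:round}(ii) put every $\mathcal R(v_c)$ within $O(\eps)$ of a unit product vector. Then $X\le F+O(q\eps)$.

\emph{Part (ii).} Let $u=\bigotimes_cu_c$ be an optimal fully product vector, with $\ip u\psi=\sqrt F$. By Fact~\ref{fact:opt},
\[
y_c:=F^{-1/2}\ip{u_{-c}}\psi=u_c+w_c,\qquad w_c\in\mathcal N_{u_c}.
\]
Here $F\sum_c\|w_c\|^2$ is the sum of $\|\psi_S\|^2$ over monochromatic sets with $|S|\ge2$. Each such set is monochromatic with probability at most $1/q$, so $\E\sum_c\|w_c\|^2\le1/(qF)\le\beta^2/10$. With probability at least $9/10$, every $\|w_c\|\le\beta$.

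Let $h_c^*$ be the projection of $\Theta_J(\rho_c)y_c$ onto $E_c$. By~\eqref{eq:filter}, the projection changes this vector by at most $2^{1-\ell}$, and the map $x\mapsto(I-\Theta_J(\rho_c))\ip x\psi$ has norm at most $\sqrt{\ell/J}$. Let $e_j\le2$ be the value of $\max_c\|v_c-u_c\|$ after $j$ rounds. The next argument of $\mathcal R$ in~\eqref{eq:update} differs from $y_c$ by at most
\[
O(\eps)+q\sqrt{\ell/(J\beta)}\;e_j .
\]
For large $t$ the coefficient of $e_j$ is at most $\Delta^{1/(3t)}$, so this difference is below $\beta$. Lemma~\ref{lem:round}(ii) gives $e_{j+1}\le O(\eps)+\Delta^{1/(4t)}e_j$, and hence $e_{8t}=O(\eps)$. One more application of that lemma yields $X\ge F-O(q\ell\beta^{-2}\eps)\ge F-\Delta/4$.
\end{proof}

\subsection{The Testing Algorithm}
Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of the first kind, and set
\[
m:=\lceil R\ell^2\Delta^{-1/2}\rceil,\qquad Y:=\mathrm{Ch}_m(X+1-b-\Delta/4)^2,\qquad M:=2m\deg X .
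\]
Then $M\le\Delta^{-1/2-O(1/t)}$, and $q\le M\le1/\Delta$ for large $t$.

Let $g=(g_0,g_1,\ldots,g_q)\in\C\oplus\bigoplus_c\mathcal H_c$ be a circular complex Gaussian with covariance $\Sigma=1\oplus\bigoplus_c\Theta_{2J\ell}(\rho_c)$. Put $h_c=4\sqrt q\,\bar g_0g_c/\|g\|^2$, so that $\|h\|\le2\sqrt q$. Let $\lambda$ be independent and uniform in $[0,\sqrt q]$. Our statistic is
\[
S:=\E_{g,\lambda}\bigl[\|g\|^{2M}(Y-2)\bigr].
\]

The factor $\|g\|^{2M}$ clears all denominators, leaving an expression of degree $O(M)$ in $\psi$ and $g$. Wick's formula evaluates its expectation by pairing each $g_c$ with a conjugate and inserting $\Theta_{2J\ell}(\rho_c)$. This polynomial has no constant term, so no wire closes on itself and no dimension factor appears. Thus $S$ is an expression in $\psi$ of degree $O(MJ\ell^2)$. By Lemma~\ref{lem:measure}, it is the mean of an observable of dimension-free norm on $k\le\Delta^{-1/2-O(1/t)}$ copies of $\rho$.

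\begin{protocol}
Draw a random coloring. Measure the observable for $S$ on enough groups of $k$ copies to estimate $S$ within $1/2$ with probability $9/10$. Accept if the estimate is positive.
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $t$ so that $k\le\Delta^{-1/2-\eta}$, and put $\zeta=1/t^2$. The number of rounds is independent of $n$ and $d$. Let $\nu$ be the law of $(g,\lambda)$ reweighted by $\|g\|^{2M}$. Then
\[
S=(\E_\nu Y-2)\,\E\|g\|^{2M},\qquad \E\|g\|^{2M}\ge1 .
\]
If $F\le b$, Lemma~\ref{lem:X}(i) gives $Y\le1$, so $S\le-1$.

Now suppose $F\ge a$, and fix a coloring as in Lemma~\ref{lem:X}(ii). We show that $S\ge1$. There is $g^*\in\C\oplus\bigoplus_cE_c$ with $\|g^*\|^2=M$ that is mapped to $h^*$. Indeed, take $g^*=\sqrt M(\cos\alpha,\sin\alpha\,h^*/\|h^*\|)$ with $2\sqrt q\sin2\alpha=\|h^*\|$, or $g^*=(\sqrt M,0)$ if $h^*=0$. On the event $\|g-g^*\|\le\eps$, we have $\|h-h^*\|=O(\eps)$ and $\|g\|^{2M}\ge M^M/2$. We bound the $\nu$-probability of this event in three steps.

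First, consider the eigenvalues of the $\rho_c$ that are below $1/(4J\ell)$. By~\eqref{eq:filter}, the corresponding coordinates of $g$ have total variance at most $4qJ\ell\,2^{-\ell}\le\eps^2/4$. At most $R$ other coordinates remain, each of variance at most one. Hence $\Tr\Sigma\le R+1$ and
\[
\Pr[\|g\|\le\eps]\ge\tfrac12\bigl(\eps^2/(4R)\bigr)^R .
\]

Second, \eqref{eq:filter} gives $\Sigma\ge1-\ell e^{-\ell}\ge1-1/M$ on $\C\oplus\bigoplus_cE_c$. Shifting the Gaussian density and using the symmetry of the ball,
\[
\Pr[\|g-g^*\|\le\eps]\ge e^{-\bra{g^*}\Sigma^{-1}\ket{g^*}}\Pr[\|g\|\le\eps]\ge e^{-M-2}\Pr[\|g\|\le\eps].
\]

Third, with $s=1-1/M$ and $0\le\Sigma\le I$,
\[
\E\|g\|^{2M}\le\frac{M!}{s^M}\E e^{s\|g\|^2}=\frac{M!}{s^M\det(I-s\Sigma)}\le4\,M!\,(1-s)^{-\Tr\Sigma}\le4\,M!\,M^{R+1}.
\]

Combine these bounds with $M!\le eM(M/e)^M$ and $\Pr[|\lambda-F^{-1/2}|\le\eps]\ge\eps/\sqrt q$. By Lemma~\ref{lem:X}(ii), we have $X\ge a-\Delta/4$ with $\nu$-probability at least $e^{-O(R\ell)}$. On this event
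\[
Y\ge\mathrm{Ch}_m(1+\Delta/2)^2\ge\tfrac14(1+\sqrt\Delta)^{2m}=e^{\Omega(R\ell^2)} .
\]
Since $Y\ge0$ everywhere, $\E_\nu Y\ge3$ and $S\ge1$. The protocol is correct with probability at least $4/5$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:eth}}
We use the quasilinear PCP theorem~\cite{Dinur}, followed by degree reduction~\cite{PY}. In polynomial time it maps a 3SAT formula with $s$ clauses to one with $m=s\,\mathrm{polylog}\,s$ clauses, each of three literals, in which every variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. For unsatisfiable formulas, every assignment violates $\Omega(m)$ of the new clauses.

Take a real variable for each Boolean variable, and three more, $r_e,y_e,y_e'$, for each clause $e$. Denote all $N=\Theta(m)$ of them by $x$. Let $l_{e,1},l_{e,2},l_{e,3}$ be the signed variables of clause $e$. We use the quadratic forms
\[
r_e(l_{e,1}+l_{e,2}+l_{e,3}+y_e+y_e'-r_e),\qquad r_e(r_e-r_{e'}),\qquad x_i^2-\|x\|^2/N ,
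\]
where $ee'$ ranges over the edges of a constant-degree expander on the clauses.

In the first two families each form has $O(1)$ variables and each variable occurs $O(1)$ times. The third family satisfies $\sum_i(x_ix_i'-x\cdot x'/N)^2\le\|x\|^2\|x'\|^2$. After scaling by a constant, Lemma~\ref{lem:gadget} therefore applies. The squares of the third family sum to $\sum_ix_i^4-\|x\|^4/N$, so $\|\Gamma\|^2=\Theta(N)$.

A satisfying assignment gives a common zero in $\{\pm1\}^N$: set $r_e=1$ and choose $y_e+y_e'\in\{-2,0,2\}$ suitably. In this case $\mu=0$.

Suppose instead that the formula is unsatisfiable. Then every sign vector makes $\Omega(N)$ forms of the first two families nonzero. To see this, flip all signs if needed so that most $r_e$ equal $1$, and let $j$ of them equal $-1$. At least $\Omega(j)$ expander forms and at least $\Omega(m)-j$ clause forms are nonzero. Now take any $x$ with $\|x\|^2=N$ and apply this to its sign vector. Each of these forms either has modulus at least $1/2$ at $x$, or contains a variable with $|x_i^2-1|=\Omega(1)$. Since occurrences are bounded, $P(x)=\Omega(N)$. Rescaling to the unit sphere gives $\mu=\Omega(1/N)$.

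Put $\psi=\Gamma/\|\Gamma\|$. By Lemma~\ref{lem:gadget}, $\spn\psi^2$ equals $81/(64\|\Gamma\|^2)$ in the satisfiable case and is smaller than this by $\Omega(N^{-2})$ otherwise. Apply Lemma~\ref{lem:embed} with the isometry $G$ whose columns are uniform on disjoint sets of $N^9$ rows. Its error is $O(N^{-9/4})$. We obtain a tolerant testing instance on $\mathrm{poly}(N)$ qubits with computable thresholds and $\Delta=\Theta(N^{-2})$.

The state has polynomially many nonzero amplitudes, all known, so each copy can be prepared to error $2^{-N}$ in polynomial time. A tester as in the theorem would decide the original formula in time $2^{O(N^{2\alpha})}\mathrm{poly}(N)=2^{o(s)}$. A learner run at accuracy $\Delta/2$ would do the same, because the fidelity of its output with this state can be computed classically. Either contradicts the hypothesis. \qed

\end{document}
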